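# Do reparameterised mixtures learn their own mean and variance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamary, Lee and Robert obtain default priors for Gaussian mixtures by putting the prior $1/\sigma$ on the global mean and standard deviation $(\mu,\sigma)$ and uniform priors on the compact set that remains. We ask whether the posterior recovers $\mu$ and $\sigma$. When the mixture is overfitted, it may not. Below a sharp threshold on the Dirichlet parameter, the surplus components move to infinity and carry off a random share of the variance. The posterior of $\sigma$ is then inconsistent, and we find its limit. For their recommended double uniform prior, the threshold is $1/2,\ 7/16,\ 1/3,\ 1/4,\dots$ for $1,2,3,4,\dots$ surplus components. Just above it a Bernstein–von Mises theorem holds, although the model is singular. A second failure occurs for any Dirichlet parameter once there are enough surplus components: $\sigma$ diverges and $\mu$ is drawn to the mean of a single component. An exchangeable prior from the same family avoids both failures whenever the Dirichlet parameter exceeds $1/2$.

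## 1 Introduction

A Gaussian mixture with $k$ components has density

$$f_\theta=\sum_{i=1}^k p_i\phi_i,\qquad \theta=(p_i,\mu_i,\sigma_i)_{i\le k},$$

where $\phi_i$ is the $\mathcal N(\mu_i,\sigma_i^2)$ density. Its mean $\mu$ and variance $\sigma^2$ are unaffected by label switching and have obvious estimators. Building on Mengersen and Robert (1996) and Robert and Titterington (1998), Kamary, Lee and Robert (2018, hereafter KLR) made them the reference location and scale of the model. They proved that the prior $1/\sigma$ then gives a proper posterior from two distinct observations. It is natural to expect these two parameters to be the safest part of the inference.

In applications, $k$ is often only an upper bound on the number of components. Rousseau and Mengersen (2011) showed, under regularity conditions, that a $\mathcal Dir(\alpha,\dots,\alpha)$ prior on the weights empties the surplus components when $\alpha$ is small. This motivates sparse finite mixtures (Malsiner-Walli et al., 2016). The choice $\alpha=1/k$ is also advocated on objective grounds for multinomial weights (Berger et al., 2015). Under the KLR priors, however, a component of weight $p_i$ has mean and standard deviation of order $\sigma/\sqrt{p_i}$. Emptying it does not remove its contribution to the variance.

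Known inconsistency results for mixtures concern the number of clusters (Miller and Harrison, 2014; Alamichel et al., 2022) or the tail index (Li et al., 2019). Linero (2026) gives a recent example for mixtures of Dirichlet processes, and the sensitivity of moments to remote mass goes back to Bahadur and Savage (1956). For overfitted Gaussian mixtures, Ho and Nguyen (2016) traced slow estimation rates to the heat equation, and Zhang and Zhang (2026) determined the order of the resulting cancellations. We know of no large sample study of the KLR priors, nor of a Bernstein–von Mises theorem for the moments of an overfitted location-scale mixture.

Our proofs compare marginal likelihood exponents, as in singular learning theory (Watanabe, 2009; Aoyagi, 2010; Drton and Plummer, 2017). The auxiliary volume estimate that we need is proved in full, by a method borrowed from Tarry's problem (Arkhipov et al., 2004). The Bernstein–von Mises theorem uses the Laplace transform argument of Castillo and Rousseau (2015).

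Section 2 expresses the priors in the standard parameters and defines the thresholds. Section 3 describes three large sample regimes, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Reparameterised mixtures

### 2.1 Two priors and their densities

Put $g_i=\sqrt{p_i}(\mu_i-\mu)$ and $w_i=\sqrt{p_i}\,\sigma_i$, so that

$$\sum_i\sqrt{p_i}\,g_i=0,\qquad \sum_i(g_i^2+w_i^2)=\sigma^2 .$$

The compact parameter of KLR is $(\gamma,\eta)=(g,w)/\sigma$. We use the measure $d\mu\,d\sigma/\sigma$, independent weights $p\sim\mathcal Dir(\alpha,\dots,\alpha)$, and one of two distributions for $(\gamma,\eta)$ given $p$.

- Under the **double uniform prior** ($k\ge3$), which KLR choose for their simulations, $\varphi^2=|\gamma|^2$ is uniform and the spherical angles of $\gamma$ and $\eta$ are independent and uniform. The angles of $\gamma$ refer to KLR's orthonormal basis of the hyperplane $\sqrt p^{\,\perp}$. Its first $s-1$ vectors span the part of the hyperplane supported on the first $s$ coordinates.
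- Under the **spherical prior**, $(\gamma,\eta)$ is uniform on its whole range. This is the hierarchical prior of KLR's Section 2.3 with $\varphi^2\sim\mathcal Be((k-1)/2,k/2)$.

With $P_s=p_1+\dots+p_s$, define

$$\rho_s^2=\sum_{i>s}g_i^2+\frac1{P_s}\Big(\sum_{i\le s}\sqrt{p_i}\,g_i\Big)^2,\qquad \rho_0=\rho_1=|g|,\qquad R_s^2=\sum_{i\ge s}w_i^2 .$$

**Lemma 1.** *Up to a constant, the prior is $\Pi(d\theta)=h(\theta)\prod_ip_i^{\alpha}\,dp\,\prod_id\mu_i\,d\sigma_i$. For the spherical prior $h=\sigma^{1-2k}$. For the double uniform prior,*

$$h=\sigma^{-4}\prod_{s=2}^{k-2}\rho_s^{-1}\prod_{s=2}^{k-1}R_s^{-1}\ \le\ \frac1\sigma\,\frac{\min_i|g_i|}{\prod_i|g_i|}\,\frac{\min_iw_i}{\prod_iw_i}. \tag{1}$$

### 2.2 Overfitting and the thresholds

The observations $X_1,\dots,X_n$ are iid from

$$f_*=\sum_{c=1}^{k_0}p_c^*\,\mathcal N(\mu_c^*,v_c^*),$$

with positive weights, distinct components, mean $\mu_*$ and variance $\sigma_*^2$. There are $m=k-k_0\ge1$ surplus components. We write $\Pi_n$ for the posterior, and $\bar X_n$ and $S_n^2$ for the sample mean and variance.

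For the spherical prior, $f_*$ is otherwise arbitrary. **For the double uniform prior, we always assume that $\mu_*,\mu_1^*,\dots,\mu_{k_0}^*$ are distinct.** This is the generic case when $k_0\ge2$.

With $L$ ranging over the integers, let

$$M(j)=\min_{L\ge3}\Big\{\frac{3(j+1)}L+\frac{L-5}2\Big\},\qquad 
\lambda_j=\begin{cases}M(j)&\text{spherical,}\\ \min\{M(j),\,1+j\alpha\}&\text{double uniform.}\end{cases}$$

Both functions are concave in $j\ge0$ and vanish at $0$. Also $M(j)\le\min\{j,(3j+1)/4\}$.

These exponents have a simple reading. Each way of hiding the surplus multiplies the marginal likelihood by about $n^{-\text{cost}/2}$. Keeping $j$ surplus components near the data costs $\lambda_j$. Sending one to distance $\sqrt n$, with weight $1/n$, costs $2\alpha$. The threshold $\alpha^*$ is the positive solution of $2m\alpha=\lambda_m$:

| $m$ | 1 | 2 | 3 | 4 | $m\ge3$ |
|---|---|---|---|---|---|
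| double uniform | $1/2$ | $7/16$ | $1/3$ | $1/4$ | $1/m$ |
| spherical | $1/2$ | $7/16$ | $2/5$ | $3/8$ | $M(m)/(2m)$ |

For every $\alpha$, the posterior concentrates within Kolmogorov distance $n^{-1/2}\log n$ of the true distribution (Lemmas 4 and 6). The failures below are therefore invisible in a plot of the fitted distribution function.

## 3 Large sample behaviour of the global parameters

### 3.1 Below the threshold

Let $\iota$ be an injection of $\{1,\dots,k_0\}$ into $\{1,\dots,k\}$. Place the true components at the labels $\iota(c)$. Give the other $m$ labels, in increasing order, weights $e_i/n$ and coordinates $(g_i,w_i)$. Write $h_\iota(e,g,w)$ for the limit of $h$ as $n\to\infty$.

**Theorem 1.** *Under either prior, if $\alpha<\alpha^*$, the posterior distribution of $(\sqrt n(\mu-\bar X_n),\ \sigma^2)$ converges weakly, in probability, to that of*

$$\Big(\sigma_*Z+\sum_{i=1}^m\sqrt{e_i}\,g_i,\ \ \sigma_*^2+\sum_{i=1}^m(g_i^2+w_i^2)\Big).$$

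*Here $Z\sim\mathcal N(0,1)$ is independent of $(e,g,w)\in\mathbb R_+^m\times\mathbb R^m\times\mathbb R_+^m$, whose density is proportional to*

$$\sum_\iota h_\iota(e,g,w)\prod_{i=1}^m e_i^{\alpha-1}\exp(-e_i).$$

Thus $\sigma$ is overestimated by an amount that never vanishes, and its equal-tailed credible intervals have limiting coverage zero. The posterior of $\mu$ contracts at the usual rate but is too dispersed. The conclusion also holds for KLR's single uniform prior, with its own $h$, under the conditions stated for the double uniform prior.

**Corollary 1.** *Under the spherical prior with $\alpha<\alpha^*$, the limiting posterior distribution of $\sigma_*^2/\sigma^2$ is $\mathcal Be(k_0-\frac12,\ k-k_0)$. That of $\sqrt n(\mu-\bar X_n)$ is the law of $\sigma_*Z\sqrt{1+\Gamma/S}$, with independent $Z\sim\mathcal N(0,1)$, $\Gamma\sim\mathcal Ga(m\alpha,1)$ and $S\sim\chi^2_{2k_0-1}$.*

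**Example 3.1.** Fit two components to Gaussian data with the spherical prior and $\alpha<1/2$. The posterior of $\sigma_*/\sigma$ tends to the uniform distribution on $(0,1)$. In the limit, the data give only a lower bound on their own standard deviation.

**Example 3.2.** For $k\ge3$, the choice $\alpha=1/k$ lies below both thresholds, whatever the amount of overfitting. With $k=6$, $k_0=3$ and the spherical prior, the limiting distribution of $\sigma^2$ has mean $3\sigma_*^2$.

### 3.2 Above the threshold

**Theorem 2.** *Let $\alpha>\alpha^*$. For the double uniform prior, assume also that $\lambda_m<2+2\alpha$. Then the posterior distribution of $\sqrt n(\mu-\bar X_n,\ \sigma^2-S_n^2)$ converges weakly, in probability, to the centred Gaussian distribution with the covariance matrix of $(X,(X-\mu_*)^2)$ under $f_*$.*

The extra condition always holds when $m\le3$. For larger $m$, it holds whenever $\alpha<1/(m-2)$. The threshold is therefore sharp for both priors and every $m$: crossing it takes the posterior from inconsistency to asymptotically exact credible intervals.

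### 3.3 Many surplus components

The extra condition in Theorem 2 cannot be dropped. The double uniform density is singular when several component means equal the global mean, so merging components there is cheap. One remote component can shift $\mu$ onto a true component mean, and with many surplus components the saving outweighs the cost of doing so. Let

$$\widetilde M(m)=\min_{L\ge3}\Big\{\frac{2(m+1)}L+\frac{L-5}2\Big\}.$$

**Theorem 3.** *Under the double uniform prior, suppose that*

$$2+2\alpha+\widetilde M(m)<\min\{2m\alpha,\lambda_m\}. \tag{2}$$

*Then, for every $\omega>0$,*

$$\Pi_n\Big(\min_c|\mu-\mu_c^*|\le\omega,\ \ \sigma\ge\frac{\sqrt n}{(\log n)^2}\Big)\to1\quad\text{in probability.}$$

*For each $\alpha>0$, condition (2) holds for all large $m$. It holds for $m\ge45$ when $\alpha=1/2$, and for $m\ge80$ when $\alpha=1$.*

Since $\mu_*$ differs from every $\mu_c^*$, both global parameters are now inconsistent.

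## 4 Conclusion

The compact parameter set of KLR contains points where a component has no weight but keeps a share of the variance, and the posterior can concentrate near them. Under the double uniform prior, no fixed $\alpha$ prevents this for all $k$. Under the spherical prior, any $\alpha>1/2$ gives asymptotically calibrated inference on $(\mu,\sigma)$ for every overfitted Gaussian mixture, and $1/2$ cannot be lowered.

We have not treated the critical value $\alpha=\alpha^*$. For the double uniform prior, we also leave open non-generic $f_*$ and the range between the conditions of Theorems 2 and 3.

## References

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2022). arXiv:2210.14201.

Aoyagi, M. (2010). *Comm. Statist. Theory Methods* 39.

Arkhipov, G., Chubarikov, V. and Karatsuba, A. (2004). *Trigonometric Sums in Number Theory and Analysis*. De Gruyter.

Bahadur, R. and Savage, L. (1956). *Ann. Math. Statist.* 27.

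Berger, J., Bernardo, J. and Sun, D. (2015). *Bayesian Analysis* 10.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Castillo, I. and Rousseau, J. (2015). *Ann. Statist.* 43.

Drton, M. and Plummer, M. (2017). *J. R. Statist. Soc. B* 79.

Françoise, J.-P. and Yomdin, Y. (1997). *J. Funct. Anal.* 146.

Gunning, R. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

Ho, N. and Nguyen, X. (2016). *Ann. Statist.* 44.

Kamary, K., Lee, J. E. and Robert, C. P. (2018). *J. Comput. Graph. Statist.* 27; arXiv:1601.01178.

Li, C., Lin, L. and Dunson, D. (2019). *Bernoulli* 25.

Linero, A. (2026). arXiv:2607.28958.

Malsiner-Walli, G., Frühwirth-Schnatter, S. and Grün, B. (2016). *Stat. Comput.* 26.

Mengersen, K. and Robert, C. P. (1996). In *Bayesian Statistics 5*. Oxford University Press.

Miller, J. and Harrison, M. (2014). *J. Mach. Learn. Res.* 15.

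Robert, C. P. and Titterington, D. (1998). *Stat. Comput.* 8.

Rousseau, J. and Mengersen, K. (2011). *J. R. Statist. Soc. B* 73.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). *Ann. Statist.* 48.

Zhang, Y. and Zhang, Q. (2026). arXiv:2610.27265.

# Supplementary material

Constants implied by $\lesssim$ and $\asymp$ may depend on fixed quantities such as $k$, $\alpha$ and $f_*$, but not on $n$, $\epsilon$ or $\theta$.

## A Proof of Lemma 1

Let $y\in\mathbb R^{k-1}$ be the coordinates of $g$ in KLR's basis. For fixed $p$, the map $(\sqrt{p_i}\mu_i)_i\mapsto(\mu,y)$ is orthogonal, so $d\mu\,dy\,dw=\prod_ip_i\,d\mu_i\,d\sigma_i$. Polar coordinates for $(y,w)\in\mathbb R^{2k-1}$ give the spherical case.

The nesting property of the basis gives $\rho_s^2=y_s^2+\dots+y_{k-1}^2$. Writing $\varpi$ and $\xi$ for the two sets of angles,

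$$dy=\rho_1\cdots\rho_{k-2}\,d\rho_1\,d\varpi,\qquad dw=R_1\cdots R_{k-1}\,dR_1\,d\xi .$$

Moreover $d\varphi^2\,d\sigma/\sigma\propto\sigma^{-4}\rho_1R_1\,d\rho_1\,dR_1$. This proves the formula in (1), and hence

$$h\le\sigma^{-1}\prod_{s=1}^{k-1}(\rho_{s-1}R_s)^{-1}. \tag{3}$$

For positive numbers $A_s$ and $b_i$,

$$A_s\ge\max_{i\ge s}b_i\ \text{ for all } s<k\quad\Longrightarrow\quad\prod_{s<k}A_s\ge\frac{\prod_ib_i}{\min_ib_i}. \tag{4}$$

Applying this to $(\rho_{s-1},|g_i|)$ and to $(R_s,w_i)$ gives the bound in (1). ∎

We also record that $\sum_i\sqrt{p_i}g_i=0$ and the Cauchy–Schwarz inequality give

$$\rho_s^2\le P_s^{-1}\sum_{i>s}g_i^2. \tag{5}$$

## B Two lemmas on merging components

Define the heat polynomials by $\exp(x\xi+v\xi^2/2)=\sum_lH_l(x,v)\xi^l/l!$. Thus

$$H_0=1,\quad H_1=x,\quad H_2=x^2+v,\quad H_3=x^3+3xv,\quad H_4=x^4+6x^2v+3v^2,$$

and $2\partial_vH_l=\partial_x^2H_l$.

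Fix a small $\omega>0$. Component $i$ belongs to *cluster* $c$ if $x_i=\mu_i-\mu_c^*$ and $v_i=\sigma_i^2-v_c^*$ satisfy $|x_i|\le\omega$ and $|v_i|\le\omega^2$. Components in a cluster are called *near*. Set

$$D_{c,l}=\sum_{i\in c}p_iH_l(x_i,v_i)-p_c^*\mathbf 1_{l=0}.$$

**Lemma 2.** *There is $J\ge2k$ such that, for all small $\omega$ and all mixtures with at most $k$ components,*

$$\sum_{i\text{ not near}}p_i+\max_{c,\ l\le J}|D_{c,l}|\lesssim\|F_\theta-F_*\|_\infty ,$$

*where $F$ denotes the distribution function. If all components are near, then $\int(f_\theta-f_*)^2/f_*\lesssim\max_{c,\,l\le J}D_{c,l}^2$.*

**Proof.** We first bound the high moments by the low ones, in the manner of Françoise and Yomdin (1997). By Hilbert's basis theorem, the polynomials $D_l=\sum_{i\le k}p_iH_l(x_i,v_i)$, $l\ge1$, lie in the ideal generated by $D_1,\dots,D_J$, for some $J\ge2k$.

We use the following division theorem (Gunning and Rossi, 1965, Section II.D). Each point of complex space has arbitrarily small neighbourhoods $\Delta$ with this property: any function $D$ holomorphic near $\bar\Delta$, whose germ at the point lies in the ideal, equals $\sum_{j\le J}q_jD_j$ on $\Delta$, with $\sup_\Delta|q_j|\le C_\Delta\sup_\Delta|D|$.

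Cover the real unit cube by finitely many such neighbourhoods, inside the complex polydisc of radius 2. On that polydisc $|D_l|\le C^l\sqrt{l!}$, by Cauchy's estimate. After rescaling, for $|x_i|\le\tau\le1$ and $|v_i|\le\tau^2$,

$$|D_l|\le C^l\sqrt{l!}\ \tau^{l-J}\max_{1\le j\le J}|D_j|\qquad(l>J).$$

Let $\phi_c^*$ be the density of true component $c$. A component of cluster $c$ has the expansion $\phi_i=\sum_lH_l(x_i,v_i)\,\partial_\mu^l\phi_c^*/l!$, and $\partial_\mu^l\phi_c^*/l!$ has norm $(v_c^*)^{-l/2}/\sqrt{l!}$ in $L^2(1/\phi_c^*)$. For small $\tau$ we obtain, in that norm,

$$\sum_{i\in c}p_i\phi_i-p_c^*\phi_c^*=\sum_{l\le J}D_{c,l}\frac{\partial_\mu^l\phi_c^*}{l!}+O\Big(\tau\max_{l\le J}|D_{c,l}|\Big). \tag{6}$$

This proves the second assertion.

Suppose that the first fails along a sequence. Along a subsequence, each component either converges to a true component or converges vaguely to a measure $\nu_i$ that is another Gaussian, a point mass or zero. Define $D'_{c,l}$ using only components of the first kind. Let $Q$ be $\max_{c,\,l\le J}|D'_{c,l}|$ plus the total weight of the second kind.

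The left side of the claimed inequality is $O(Q)$, so $(f_\theta-f_*)/Q\to0$ as a distribution. By (6), a further subsequence gives

$$\sum_{c,\ l\le J}a_{c,l}\,\partial_\mu^l\phi_c^*/l!+\sum_ib_i\nu_i=0,\qquad b_i\ge0,\qquad (a,b)\ne0 .$$

The functions $\xi^l\exp(\mathrm i\mu\xi-v\xi^2/2)$ are linearly independent for distinct $(l,\mu,v)$. Taking Fourier transforms therefore gives $a=0$. Equality of the total masses of $f_\theta$ and $f_*$ gives $\sum_ca_{c,0}+\sum_ib_i=0$, so $b=0$. This is a contradiction. ∎

**Lemma 3.** *Let $0\le j<k$ and $p^*>0$, and let $T\subset(0,\infty)$ be compact. Take $a_0=1$ and $a_1,\dots,a_j\in(0,1]$. The set of $(t_i,z_i)_{0\le i\le j}\in(T\times[-1,1]^2)^{j+1}$ satisfying*

$$\Big|\sum_ia_it_iH_l(z_i)-p^*\mathbf 1_{l=0}\Big|\le\epsilon\qquad(0\le l\le J)$$

*has Lebesgue measure at most $\epsilon^{3-o(1)}\prod_{i=1}^j\min(1,\epsilon/a_i)^{M(j)/j}$ as $\epsilon\to0$, uniformly in $a$.*

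**Proof.** Write $z_i=(x_i,v_i)$. For $j=0$, use the conditions $l=0,1,2$.

For $j=1$, the conditions $l=2,3$ are affine in $(v_0,v_1)$, with determinant $3a_1t_0t_1(x_1-x_0)$. They leave an area $\lesssim\epsilon\min\{1,\epsilon/(a_1|x_1-x_0|)\}$. Given $x_1-x_0$ and $t_1$, the conditions $l=1,0$ confine $x_0$ and $t_0$ to intervals of length $O(\epsilon)$. Integrating over $x_1-x_0$ proves the claim, since $M(1)=1$. From now on, $j\ge2$.

*Step 1: reduction to an oscillatory integral.* Let $\mathcal H$ be the span of $H_0,\dots,H_J$, with a fixed norm. It is invariant under translations and under $(x,v)\mapsto(\tau x,\tau^2v)$.

For $(t',z')\in[1,2]\times[-1,1]^2$, multiply every $t_i$ by $t'/p^*$ and add $z'$ to every $z_i$. By the generating function, the conditions become

$$\Big|\sum_ia_it_iH_l(z_i)-t'H_l(z')\Big|\lesssim\epsilon .$$

Average over $(t',z')$. Majorise the ranges of the variables by a smooth cutoff $\chi$ with compact support in $\{t>0\}$. Majorise the indicator of the conditions, at scale $\epsilon$, by a nonnegative function with compactly supported Fourier transform. The measure is then

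$$\lesssim\epsilon^{J+1}\int_{u\in\mathcal H,\ \|u\|\le1/\epsilon}|I(u)|^2\prod_{i=1}^j|I(a_iu)|\,du,\qquad I(u)=\int\exp\{\mathrm i\,t\,u(z)\}\chi(t,z)\,dt\,dz. \tag{7}$$

By Hölder's inequality we may take $a_1=\dots=a_j=a$. Put $\kappa=\min(1,\epsilon/a)$. We must bound (7) by $\epsilon^{3-o(1)}\kappa^{M(j)}$.

*Step 2: a bound on $I$.* Put $\|u\|_{z,\tau}=\max_l\tau^l|\partial_x^lu(z)|$. Let $G_\tau$ be the grid $\tau\mathbb Z\times\tau^2\mathbb Z$, restricted to a large fixed box. We claim that, for every $K$,

$$|I(u)|\le C_K\sum_{\tau=1,1/2,1/4,\dots}\tau^3\max_{z\in G_\tau}(1+\|u\|_{z,\tau})^{-K}. \tag{8}$$

First, a nonzero $u\in\mathcal H$ has only finitely many points where $u=u_x=u_{xx}=0$. These are singular points of the curve $u=0$, so otherwise $u=P^bQ$ with $P$ irreducible over $\mathbb C$, $P\nmid Q$ and $b\ge2$. The heat equation then forces $P\mid P_x$, so $P$ depends only on $v$. This is impossible, because each $H_l(\cdot,v)$ is monic of degree $l$.

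Next, for small $c>0$, every connected component of

$$\Sigma_\tau=\Big\{z:\ \max_{l\le2}\tau^l|\partial_x^lu(z)|\le c\,\|u\|_{z,\tau}\Big\}$$

has diameter at most 1 when $\tau=1$. If not, translate so that a larger component contains the origin, normalise $\|u\|_{0,1}=1$, and let $c\to0$. A limit of these polynomials has a point with $u=u_x=u_{xx}=0$ on every small circle about the origin, contrary to the above.

A semialgebraic set described by boundedly many polynomials of bounded degree has boundedly many components (Bochnak et al., 1998). By scaling, $\Sigma_\tau$ is therefore covered by $O(1)$ boxes of size $\tau\times\tau^2$, uniformly in $u$.

Choose smooth cutoffs $\psi_\tau$ adapted to these boxes and equal to 1 on $\Sigma_\tau$. Insert into $I$ the partition of unity

$$1=\sum_\tau(1-\psi_\tau)\prod_{\tau<\tau'\le1}\psi_{\tau'}\quad\text{a.e.}$$

After multiplication by $\chi$, the term $\tau$ is supported in $O(1)$ boxes of size $\tau\times\tau^2$. Split it smoothly among them and rescale each box to unit size. The amplitude has bounded derivatives, since the scales $\tau'$ are geometric. With $z$ a grid point of the box, the phase $tu$ has all derivatives $O(\|u\|_{z,\tau})$. Its gradient $(u,\ t\tau u_x,\ t\tau^2u_{xx}/2)$ has length $\gtrsim\|u\|_{z,\tau}$ on the support. Repeated integration by parts proves (8).

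*Step 3: counting.* Fix $\delta'>0$. In (8), terms with $\|u\|_{z,\tau}>\epsilon^{-\delta'}$ are negligible, as are those with $\tau$ below a high power of $\epsilon$. Up to a factor $\epsilon^{-O(\delta')}$, it therefore suffices to bound, for dyadic $\tau_0,\tau\le1$,

$$\tau_0^6\tau^{3j}\sum_{z_0\in G_{\tau_0}}\sum_{z\in G_\tau}\epsilon^{J+1}\,\mathrm{Leb}\Big\{u:\ \|u\|\le\frac1\epsilon,\ \|u\|_{z_0,\tau_0}\le1,\ \|u\|_{z,\tau}\le\frac1a\Big\}. \tag{9}$$

Write $u=\sum_lb_lH_l(\cdot-z)$. On this set $|b_l|\lesssim\beta_l/\epsilon$, where $\beta_l=\min(1,\kappa/\tau^l)$. Also $(u,u_x,u_{xx})(z_0)$ lies in a box of volume $O(\tau_0^{-3})$.

Let $(x,v)=z_0-z$. The Jacobian of this triple with respect to $(b_0,b_1,b_2)$ is 2. With respect to $(b_0,b_3,b_4)$ it is $12x^4+36v^2$. Each summand in (9) is thus

$$\lesssim\epsilon^3\tau_0^{-3}\min\Big\{\beta_3\beta_4,\ \frac{\beta_1\beta_2}{x^4+v^2}\Big\}\prod_{l\ge5}\beta_l .$$

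For $r\ge\tau$, there are $O((r/\tau)^3)$ grid points $z$ with $x^4+v^2\le r^4$. Sum over dyadic shells starting from $r^4=\beta_1\beta_2/(\beta_3\beta_4)\ge\tau^4$, and then over the $O(\tau_0^{-3})$ points $z_0$. This bounds (9) by a constant times

$$\epsilon^3\,\tau^{3j-3}(\beta_1\beta_2)^{3/4}(\beta_3\beta_4)^{1/4}\prod_{l\ge5}\beta_l .$$

If $\tau\le\kappa^{1/4}$, this is at most $\epsilon^3\kappa^{7/4}\tau^{3j-6}\le\epsilon^3\kappa^{(3j+1)/4}\le\epsilon^3\kappa^{M(j)}$.

Otherwise $\tau=\kappa^b$ with $0\le b<1/4$, and the bound equals $\epsilon^3$ times $\kappa$ raised to the power

$$3jb+\sum_{l=3}^J(1-lb)_+ .$$

This function of $b\in[0,1/4]$ is piecewise linear, with nodes at $0$ and at $1/L$ for $4\le L\le J$. At $1/L$ it equals $3(j+1)/L+(L-5)/2\ge M(j)$. At $0$ it equals $J-2\ge j\ge M(j)$. ∎

## C Bounds on the marginal likelihood

Let $L_n(\theta)=\prod_{t\le n}f_\theta(X_t)/f_*(X_t)$ and $Z_n(A)=\int_AL_n\,d\Pi$, and write $Z_n$ for the integral over the whole space. Put

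$$d=3k_0-1,\qquad\epsilon=n^{-1/2}\log n,\qquad\ell=n^\delta,$$

where $\delta\in(0,1/30)$ will be chosen small. Define

$$B_n=\big\{\theta:\ \|F_\theta-F_*\|_\infty\le\epsilon,\ \ \mathbb P_\theta(|X|>\log n)\le\epsilon^2\big\}.$$

For the double uniform prior, we also require in $B_n$ that every $|\gamma_i|$ and $\eta_i$ be at least $\exp(-\log^2n)$.

**Lemma 4.** *For every $K$, $Z_n(B_n^c)=O_P(n^{-K})$.*

**Proof.** For each fixed $(p,\gamma,\eta)$, the proof of KLR's Theorem 1 gives

$$\int f_\theta(x_1)f_\theta(x_2)\,d\mu\,d\sigma/\sigma\le1/|x_1-x_2|. \tag{10}$$

Let $A$ be the event that $X_3,\dots,X_n$ lie in $[-\log n,\log n]$ and have empirical distribution function within $\epsilon/2$ of $F_*$. Then $\mathbb P_*(A)\to1$. If $\theta$ violates either displayed condition of $B_n$, then $\mathbb P_\theta(A)\le2\exp\{-(n-2)\epsilon^2/2\}$. For the first condition, this is the Dvoretzky–Kiefer–Wolfowitz inequality; for the second, it is immediate. Now take the expectation of $\mathbf 1_AZ_n(\cdot)$ given $X_1,X_2$, and use (10) and Markov's inequality.

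For the additional requirement, (10) shows that it is enough to bound its probability of failure under the prior on $(p,\gamma,\eta)$. Each $\eta_i$ is $\sqrt{1-\varphi^2}$ times a product of sines and cosines of uniform angles. Each $\gamma_i$ is a linear form of norm $\sqrt{1-p_i}$ in $y/\sigma$. Induction on the angles gives

$$|\gamma_i|\ge\varphi\sqrt{1-p_i}\,\prod_s|\cos(\varpi_s-c_s)|,$$

where $c_s$ depends only on $p$ and the later angles. The probability of failure is therefore $O(\exp(-c\log^2n))$. ∎

Call a component *remote* if $|\mu_i|+\sigma_i>\ell$, and *idle* if it is neither near nor remote. On $B_n$, Lemma 2 and the tail condition give, for large $n$,

$$|D_{c,l}|\lesssim\epsilon\ \ (l\le J),\qquad p_i\lesssim\epsilon\ \ (i\text{ idle}),\qquad p_i\le2\epsilon^2\ \ (i\text{ remote}). \tag{11}$$

In particular, each cluster has a *leader* of weight $\asymp1$, and $\sigma\gtrsim1$. For the double uniform prior, a leader has $\sigma\eta_i\lesssim1$. All $\log|g_i|$ and $\log w_i$ are then $O(\log^2n)$.

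For the double uniform prior, take $4\omega$ smaller than the gaps between $\mu_*,\mu_1^*,\dots,\mu_{k_0}^*$, and put

$$C_n=B_n\cap\{\min_c|\mu-\mu_c^*|\le2\omega\}.$$

For the spherical prior, let $C_n$ be empty. Let $B_n^j$ be the part of $B_n\setminus C_n$ with exactly $m-j$ remote components.

**Lemma 5.**

*(a) For $0\le j\le m$, $\ \Pi(B_n^j)\le n^{o(1)}\ell^{2j}\epsilon^{\,d+\lambda_j+2(m-j)\alpha}$.*

*(b) For the double uniform prior, the part of $B_n^m$ where $\min_i|\mu_i-\mu|\le n^{-1/8}$ satisfies the same bound multiplied by $n^{-1/8}$.*

*(c) $\Pi(C_n)\le n^{o(1)}\ell\,\epsilon^{\,d+2+2\alpha}$, and $\sigma\gtrsim1/\epsilon$ on $C_n$.*

Since $\mathbb E_*Z_n(A)=\Pi(A)$, these bounds also hold for $Z_n$ in probability.

**Proof.** Fix the type of each component, the clusters and the leaders. There are finitely many choices.

(a) For a set $\mathcal G$ of components that are not near, the change from $(\mu_i)_{i\in\mathcal G}$ to $(\mu_i-\mu)_{i\in\mathcal G}$ has Jacobian $1-\sum_{\mathcal G}p_i\asymp1$. For these components, we may thus replace $p_i^\alpha\,d\mu_i\,d\sigma_i$ by $p_i^{\alpha-1}dg_i\,dw_i$.

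For the spherical prior, let $\mathcal G$ be the remote components. Then

$$h\lesssim(1+|g_{\mathcal G}|+|w_{\mathcal G}|)^{1-2k}, \tag{12}$$

which is integrable in $(g_{\mathcal G},w_{\mathcal G})$. The mean and standard deviation of each idle component contribute $O(\ell^2)$.

For the double uniform prior, let $\mathcal G$ be the idle and remote components, and let $q$ be the smallest weight that is not remote. Outside $C_n$, near components have $|\mu_i-\mu|\asymp1+|\mu|$. Hence (1) gives

$$h\lesssim\ell^2q\prod_{\text{near}}p_i^{-1}\prod_{\mathcal G}(|g_i|w_i)^{-1}, \tag{13}$$

where $\ell^2$ may be omitted if $j=0$. Integration over $(g_{\mathcal G},w_{\mathcal G})$ gives a power of $\log n$.

In both cases, the remote weights contribute $O(\epsilon^{2(m-j)\alpha})$. It remains to integrate over the near components and the idle weights. Allowing the weight of one leader to increase by up to $\epsilon$ preserves (11). We may therefore drop the constraint $\sum p_i=1$ at the price of a factor $1/\epsilon$. This settles $j=0$, by Lemma 3.

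For $j\ge1$, split each of the $j$ weights that are neither remote nor leading into dyadic ranges $[a_i/2,a_i]$. Write $\max(a_i,\epsilon)=\epsilon^{b_i}$, and let $\bar b\in[0,1]$ be the average of the $b_i$. Idle components have $\epsilon^{1-b_i}\asymp1$, and $M(j)/j$ is nonincreasing. Lemma 3, applied to each cluster, thus gives a factor

$$\epsilon^{\,3k_0-1+(1-\bar b)M(j)-o(1)}.$$

The measures $p_i^{\alpha-1}dp_i$ give $\prod_i a_i^\alpha$. Summing over the ranges below $\epsilon$ turns this into $O(\epsilon^{j\alpha\bar b})$, and only a power of $\log n$ choices of ranges remain. Finally, there is a factor $\prod_i a_i\le\epsilon^{j\bar b}$ for the spherical prior, and $q\le\epsilon^{\bar b}$ for the double uniform prior. The resulting exponents, beyond $d$, are respectively

$$(1-\bar b)M(j)+\bar b\,(j\alpha+j)\qquad\text{and}\qquad(1-\bar b)M(j)+\bar b\,(j\alpha+1).$$

Each is at least the corresponding $\lambda_j$.

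(b) A component with $|\mu_i-\mu|\le n^{-1/8}$ is idle. It has $|g_i|w_i\lesssim\epsilon\ell n^{-1/8}$, and this quantity replaces $\ell^2q$ in (13). Since $\epsilon\le\epsilon^{\bar b}$, the claim follows.

(c) Suppose $|\mu-\mu_c^*|\le2\omega$. By (11), the sum of $p_i(\mu_i-\mu)$ over the components that are not remote is $\mu_*-\mu+o(1)$. Hence

$$\Big|\sum_{\text{remote}}\sqrt{p_i}\,g_i\Big|\gtrsim1, \tag{14}$$

and some remote label $i_1$ has $p_{i_1}|\mu_{i_1}-\mu|\gtrsim1$.

Let $a$ be the first label that is not remote. For $s\le a$, the definition of $\rho_{s-1}$ bounds the left side of (14) by $O(\epsilon\rho_{s-1})$. So $\rho_{s-1}\gtrsim1/\epsilon$ for all $s\le a$, and in particular $\sigma\gtrsim1/\epsilon$.

We can therefore apply (4) with $b_a$ a small multiple of $1/\epsilon$, and $b_i=|g_i|$ otherwise. Here $|g_a|\lesssim\ell$. Since $k_0\ge2$, there is a leader other than $a$, so $\min_ib_i$ and $\min_iw_i$ are bounded. By (3),

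$$\Pi(d\theta)\lesssim\epsilon^2\ell\,\prod_ip_i^{\alpha-1}dp\,\prod_i\frac{d\mu_i\,d\sigma_i}{|\mu_i-\mu|\,\sigma_i}.$$

Use $\mu$ and the differences $\mu_i-\mu$, $i\ne i_1$, as coordinates. The factor $d\mu_{i_1}/|\mu_{i_1}-\mu|$ becomes $d\mu/(p_{i_1}|\mu_{i_1}-\mu|)\lesssim d\mu$.

By (11), the following $d$ variables are confined, in order of integration, to intervals of length $O(\epsilon)$:

- the standard deviations of the $k_0$ leaders, by $l=2$;
- the differences $\mu_i-\mu\asymp\pm1$ of the $k_0-1$ leaders outside cluster $c$, by $l=1$;
- the global mean $\mu$, by $D_{c,1}$;
- the $k_0-1$ free leading weights, by $l=0$.

The weight $p_{i_1}$ contributes $O(\epsilon^{2\alpha})$. All remaining integrals are bounded or logarithmic. ∎

**Lemma 6.** *With probability tending to one, $Z_n\ge n^{-o(1)}\epsilon^{\,d+\lambda_m}$. For the double uniform prior with $m\ge2$, also $Z_n\ge n^{-o(1)}\epsilon^{\,d+2+2\alpha+\widetilde M(m)}$.*

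**Proof.** In this proof take $\epsilon=n^{-1/2}/\log n$, which changes the bounds only by $n^{o(1)}$.

Suppose that $\mathbb E_*|L_n(\theta)-1|\to0$ uniformly on a set $A$ of finite positive prior mass. Then $Z_n(A)/\Pi(A)\to1$ in probability. By Lemma 2 and the $\chi^2$ bound on total variation, this applies when all components are near and $|D_{c,l}|\lesssim\epsilon$ for $l\le J$. It still applies after adding an arbitrary component of weight $O(\epsilon^2)$. We construct three such sets.

*Merging.* Let $3\le L\le2r$ and $\tau=\epsilon^{1/L}$. Put $r$ components in cluster 1, with $x_i=\tau\tilde x_i$ and $v_i=\tau^2\tilde v_i$.

Take $\tilde v_i=-1$, and take $(\tilde x_i,p_i/p_1^*)$ to be the $r$-point Gauss–Hermite rule for $\mathcal N(0,1)$, as in the moment matching of Wu and Yang (2020). Then $D_{1,l}=0$ for $l<2r$. By Hermite interpolation, the map $(p,\tilde x,\tilde v)\mapsto(\tau^{-l}D_{1,l})_{l<L}$ is a submersion at this point. On a fixed neighbourhood of it, $|D_{1,l}|\lesssim\epsilon$ holds automatically for $L\le l\le J$. The admissible cluster parameters thus have measure

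$$\gtrsim\tau^{3r}\prod_{l=0}^{L-1}\frac\epsilon{\tau^l}=\epsilon^{\,3r/L+(L+1)/2}.$$

Fit each other true component by one component, to within $\epsilon$, and normalise the weights. The resulting set has Lebesgue measure

$$\gtrsim\epsilon^{\,d+3r/L+(L-5)/2}. \tag{15}$$

Take $r=m+1$. The minimum defining $M(m)$ is attained with $L\le2r$, and $h\gtrsim1$ on this set. We obtain the exponent $d+M(m)$.

*Emptying, for the double uniform prior.* Let the first $k_0$ components be within $\epsilon$ of the truth. Let the last $m$ lie anywhere in cluster 1, with weights in $[\epsilon,2\epsilon]$. By (5), $\rho_s\lesssim\sqrt\epsilon$ for $s\ge k_0$. Also $R_s\lesssim\sqrt\epsilon$ for $s>k_0$. Hence $h\gtrsim\epsilon^{1-m}$, and the prior mass is

$$\gtrsim\epsilon^{\,d+m(\alpha+1)+1-m}=\epsilon^{\,d+1+m\alpha}.$$

*Shifting the global mean.* Use the merging construction with $r=m$ on the labels $2,\dots,k$, placing cluster 1 on the last $m$ labels. Add a first component with $p_1\in[\epsilon^2,2\epsilon^2]$ and $\sigma_1\in[\epsilon^{-2},2\epsilon^{-2}]$. Let $\mu_1$ range over the interval of length $2\tau/p_1$ on which $|\mu-\mu_1^*|\le\tau$. These three variables contribute $\asymp\epsilon^{2\alpha-2}\tau$.

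Now $\sigma\asymp1/\epsilon$. By (5), $\rho_s,R_s\lesssim1$ for $s\ge2$, and $\rho_s\lesssim\tau$ for $k_0\le s\le k-2$. Hence $h\gtrsim\epsilon^4\tau^{1-m}$. Together with (15), this gives the exponent

$$d+2+2\alpha+\frac{2(m+1)}L+\frac{L-5}2 .$$

For $m\ge2$, its minimum over $L\ge3$ is attained with $L\le2m$. ∎

## D Proof of Theorem 1 and Corollary 1

Here $\lambda_m>2m\alpha$. By concavity, $\lambda_j>2j\alpha$ for $1\le j\le m$. For the double uniform prior, we also have $2m\alpha<2$. For small $\delta$, Lemmas 4 and 5 therefore show that the complement of $B_n^0$ contributes $o_P(n^{-d/2-m\alpha})$ to $Z_n$.

On $B_n^0$, each cluster has exactly one component. Fix the labelling $\iota$, let $\mathcal G$ be the $m$ remote labels, and let $P$ be their total weight. Then

$$f_\theta=(1-P)f_\vartheta+\sum_{\mathcal G}p_i\phi_i,$$

where $\vartheta\in\mathbb R^d$ is the parameter of a $k_0$-component mixture. By (11), $|\vartheta-\vartheta_*|\lesssim\epsilon$.

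A remote density is $O(1/\ell)$ on $[-\log n,\log n]$. A union bound over observations allocated to remote components gives

$$\mathbb E_*\Big[\mathbf 1_{\{\max_t|X_t|\le\log n\}}\big\{L_n(\theta)-(1-P)^nL_n(\vartheta)\big\}\Big]\lesssim\frac{n\epsilon^2\log n}\ell=n^{-\delta+o(1)} .$$

The term in braces is nonnegative. By Lemma 5(a) with $j=0$, we may replace $L_n(\theta)$ by $(1-P)^nL_n(\vartheta)$, with total error $o_P(n^{-d/2-m\alpha})$.

Use the coordinates $\zeta=\sqrt n(\vartheta-\vartheta_*)$ and $(e_i,g_i,w_i)_{i\in\mathcal G}$, where $e_i=np_i$. The integrand becomes

$$n^{-d/2-m\alpha}\,L_n(\vartheta_*+\zeta/\sqrt n)\,K_n(\zeta,e,g,w),$$

with the indicator of $B_n^0$ included in $K_n$. Almost every fixed point eventually lies in $B_n^0$, and

$$K_n\to c\,h_\iota\prod_ie_i^{\alpha-1}\exp(-e_i),$$

where $c>0$ does not depend on $\iota$.

This convergence is dominated by an integrable function of $(e,g,w)$ alone. Indeed $(1-P)^n\le\exp(-\sum_ie_i)$, and (12) covers the spherical prior. For the double uniform prior, near components have $|g_i|,w_i\gtrsim1$. Writing $\xi=(\log|g_i|,\log w_i)_{i\in\mathcal G}$, we get from (1) that

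$$h\,dg\,dw\lesssim\exp(-\|\xi\|_\infty)\,d\xi .$$

The $k_0$-component model is smooth and identifiable near $\vartheta_*$. Its information matrix $\mathcal I$ is nonsingular, by the linear independence used in Lemma 2. Let $\Delta_n$ be the normalised score. Local asymptotic normality and the parametric Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), applied on a small fixed neighbourhood of $\vartheta_*$, give

$$\int\big|L_n(\vartheta_*+\zeta/\sqrt n)-\exp(\zeta^\top\Delta_n-\zeta^\top\mathcal I\zeta/2)\big|\,d\zeta\to0$$

in probability. Since $\Delta_n$ is tight, dominated convergence has two consequences. First, $Z_n(B_n^0)$ has exact order $n^{-d/2-m\alpha}$ in probability, so the discarded terms are negligible. Second, $\zeta$ is asymptotically $\mathcal N(\mathcal I^{-1}\Delta_n,\mathcal I^{-1})$ and independent of $(e,g,w)$, which has the stated density.

It remains to express the global parameters. With $\mu(\vartheta)$ the mean of $f_\vartheta$,

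$$\mu=\mu(\vartheta)+\frac{\sum_{\mathcal G}\sqrt{e_i}\,g_i}{\sqrt n\,(1-P)},\qquad\sigma^2\to\sigma_*^2+\sum_{\mathcal G}(g_i^2+w_i^2).$$

Exponential tilting keeps a Gaussian mixture within its model. Hence $x-\mu_*$ is a linear combination of the scores, say with coefficient vector $b$. It follows that

$$\nabla\mu(\vartheta_*)=\mathcal Ib,\qquad b^\top\Delta_n=\sqrt n(\bar X_n-\mu_*),\qquad b^\top\mathcal Ib=\sigma_*^2 .$$

So $\sqrt n(\mu(\vartheta)-\bar X_n)$ is asymptotically $\mathcal N(0,\sigma_*^2)$, which proves the theorem.

The single uniform prior instead takes $(\eta_i^2/|\eta|^2)_i$ uniform on the simplex. This multiplies the double uniform $h$ by

$$R_1^{2-2k}\prod_iw_i\prod_{s=2}^{k-1}R_s\le1 .$$

All upper bounds used above remain valid, so the same proof applies.

For the spherical prior, $h_\iota=(\sigma_*^2+|g|^2+|w|^2)^{-(2m+2k_0-1)/2}$. This is a multivariate Student density. So $(g,w)$ is distributed as $\sigma_*/\sqrt S$ times a standard Gaussian vector, with the last $m$ coordinates taken in absolute value. The $e_i$ are independent $\mathcal Ga(\alpha,1)$ variables, independent of $(g,w)$. Corollary 1 follows. ∎

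## E Proof of Theorem 2

Now $\lambda_m<2m\alpha$. For $j<m$, concavity gives

$$\lambda_j+2(m-j)\alpha\ge\frac jm\lambda_m+\Big(1-\frac jm\Big)2m\alpha>\lambda_m .$$

For small $\delta$, Lemmas 4–6 give $\Pi_n(B_n^m)\to1$ in probability. The additional hypothesis is used here to remove $C_n$.

For $A\ge1$, let $\mathcal D(A)$ be the set on which:

- $|\mu_i|+\sigma_i\le A\ell$ for all $i$;
- the first four moments of $f_\theta$ are within $An^{-1/4}$ of those of $f_*$;
- for the double uniform prior, $|\mu_i-\mu|\ge n^{-1/8}/A$ for all $i$.

On $B_n^m$, the errors in these moments are $O(\epsilon\ell^4)$, by (11). Together with Lemma 5(b), this gives $\Pi_n(\mathcal D(1))\to1$.

Fix $\psi(x)=b_1x+b_2x^2$. Let $T\theta$ be the parameter of the density proportional to $f_\theta\exp(-\psi/\sqrt n)$. Explicitly,

$$\sigma_i'^2=\frac{\sigma_i^2}{1+2b_2\sigma_i^2/\sqrt n},\qquad\mu_i'=\frac{\mu_i-b_1\sigma_i^2/\sqrt n}{1+2b_2\sigma_i^2/\sqrt n},\qquad p_i'\propto p_i\int\phi_i\exp(-\psi/\sqrt n).$$

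On $\mathcal D(2)$, each $p_i$ and $\sigma_i$ is multiplied by $1+O(\ell^2/\sqrt n)$. The means, and their weighted averages, move by $O(\ell^3/\sqrt n)$. The first four moments move by $O(\ell^6/\sqrt n)$. The Jacobian of $T$ is $1+o(1)$, because it is block triangular and its block for the weights has determinant $\prod_ip_i'/p_i$. The inverse map is the tilt by $-\psi$, so $T\mathcal D(2)\supset\mathcal D(1)$ for large $n$.

We check that $h(T\theta)/h(\theta)\to1$ uniformly on $\mathcal D(2)$. The quantities $\sigma$, $w_i$ and $R_s$ change by factors $1+o(1)$. For the double uniform prior, so does each $g_i$, by the lower bound on $|\mu_i-\mu|$. For $\rho_s$ there are two cases.

- If $P_s\le1/2$, then $\rho_s\gtrsim n^{-1/8}$, and $P_s^{-1/2}\sum_{i\le s}\sqrt{p_i}g_i$ changes by $O(\ell^3/\sqrt n)$.
- If $P_s>1/2$, that quantity equals $-P_s^{-1/2}\sum_{i>s}\sqrt{p_i}g_i$, which changes by $o(\rho_s)$.

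Thus $T$ preserves the prior on $\mathcal D(2)$ up to a factor $1+o(1)$.

Let $\bar\psi_n$ be the sample average of $\psi$. Expanding $n\log\mathbb E_\theta\exp(-\psi/\sqrt n)$, with remainder $O(\ell^6/\sqrt n)$, gives uniformly on $\mathcal D(2)$

$$L_n(T\theta)=L_n(\theta)\exp\Big\{\sqrt n(\mathbb E_\theta\psi-\bar\psi_n)-\tfrac12\mathrm{var}_*\psi+o(1)\Big\}.$$

Changing variables,

$$\int_{\mathcal D(2)}\exp\{\sqrt n(\mathbb E_\theta\psi-\bar\psi_n)\}\,d\Pi_n=\{1+o(1)\}\exp(\tfrac12\mathrm{var}_*\psi)\,\Pi_n(T\mathcal D(2)).$$

The last factor tends to 1 in probability.

So the posterior Laplace transform of $\sqrt n(\mathbb E_\theta X-\bar X_n,\ \mathbb E_\theta X^2-\overline{X^2}_n)$, restricted to $\mathcal D(2)$, converges at every $(b_1,b_2)$ to that of the centred Gaussian law with covariance $\mathrm{cov}_*(X,X^2)$. Passing to subsequences along which it converges almost surely at all rational $(b_1,b_2)$ gives weak convergence in probability. The delta method completes the proof. ∎

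## F Proof of Theorem 3

Condition (2) forces $m\ge2$. By concavity, for $0\le j\le m$,

$$\lambda_j+2(m-j)\alpha\ge\min\{2m\alpha,\lambda_m\}>2+2\alpha+\widetilde M(m).$$

For small $\delta$, Lemma 4, Lemma 5(a) and the second bound of Lemma 6 give $\Pi_n(C_n)\to1$ in probability. On $C_n$ we have $\min_c|\mu-\mu_c^*|\le2\omega$ and $\sigma\gtrsim\sqrt n/\log n$. Since $\omega$ may be taken arbitrarily small, the first assertion follows.

By the inequality of arithmetic and geometric means, and by taking $L$ to be the integer nearest to $2\sqrt{m+1}$,

$$M(m)\ge\sqrt{6(m+1)}-\frac52,\qquad\widetilde M(m)\le2\sqrt{m+1}-\frac52+\frac1{24}.$$

For fixed $\alpha$, the right side of (2) equals $M(m)$ for all large $m$. When $\alpha\ge1/2$ it does so for every $m$, since $M(m)\le\min\{m,1+m/2\}$. In these cases, (2) holds as soon as

$$(\sqrt6-2)\sqrt{m+1}>2+2\alpha+\frac1{24}.$$

This is true for all large $m$. In particular it is true for $m\ge45$ when $\alpha=1/2$, and for $m\ge80$ when $\alpha=1$. ∎
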